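# On the number of edges in optimal networks resilient to clique blockers

Claude

*Autonomous unpublished manuscript*

**Keywords:** Networks; Network design; Vertex clique blockers; Critical graphs; Induced matchings

## Abstract

In clique-blocker-resilient network design, edges are bought at minimum cost so that destroying every clique of weight above $\eta$ by vertex removals costs at least $\beta$. We ask how many edges an optimal design can be forced to buy when the vertex weights and blocking costs are positive integers and the edge costs are arbitrary positive numbers. We prove that it never buys more than $10(\eta+\beta)\ln(\eta+\beta)\binom{\eta+\beta}{\eta}$ edges, which is tight up to a logarithmic factor when $\beta=O(\eta)$. For each fixed $\eta$, we show that the worst case is $\beta^{\eta+1-o(1)}$ edges, even with unit weights and blocking costs. Thus protecting a triangle can require almost $\beta^3$ edges, although $\beta$ disjoint triangles suffice whenever they are available. For fixed $\eta$, the lower bound persists if the designer may fall short of the target by a suitable amount $\beta^{1-o(1)}$. The construction uses graphs with many large induced matchings, and for triangles we prove that every nearly cubic example with unit data yields such a graph.

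## 1. Introduction

A network survives attacks because it has redundant connections. It is therefore natural to ask how much redundancy a given level of protection can demand. We study this question when the structure to be protected is a clique.

### 1.1. Clique blockers and resilient designs

Let $G=(V,E)$ be a simple graph whose vertices have positive integer weights and positive integer blocking costs, and let $\eta,\beta$ be positive integers. Call a clique *heavy* if its weight exceeds $\eta$. A *blocker* is a vertex set that meets every heavy clique. The minimum cost of a blocker is denoted by $\mathcal B(G,\eta)$ (Mahdavi Pajouh, Boginski, & Pasiliao, 2014; Nasirian, Mahdavi Pajouh, & Namayanja, 2019).

Zhong, Mahdavi Pajouh, & Prokopyev (2023) introduced the *clique-blocker-resilient network design* (CBRND) problem. Given a set $\check E$ of candidate edges with positive costs $c_e$, it reads

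$$[\text{CBRND}]:\qquad \min_{\hat E\subseteq\check E}\Big\{\sum_{e\in\hat E}c_e\ :\ \mathcal B\big((V,E\cup\hat E),\eta\big)\ge\beta\Big\}.$$

They characterized its feasible solutions and developed exact algorithms.

We speak of *unit data* when all weights and blocking costs equal one. In that case we write $\tau(G)$ for $\mathcal B(G,\eta)$. It is the least number of vertices meeting all cliques with $q:=\eta+1$ vertices.

### 1.2. How large can an optimal design be?

Let $\mu(\eta,\beta)$ be the largest value of $|\hat E|$ over the optimal solutions of all CBRND instances with parameters $\eta$ and $\beta$. The number of vertices is unrestricted. To our knowledge, this quantity has not been studied for $\eta\ge2$.

Every optimal solution is inclusion-minimal among the feasible ones. Conversely, an inclusion-minimal feasible set $\hat E$ is the unique optimum if its edges cost $1$ and all other candidates cost $|\hat E|+1$. For unit data, call a graph *$\beta$-critical* if $\tau(G)\ge\beta$ and $\tau(G-e)<\beta$ for every edge $e$. Taking $E=\emptyset$, we see that the edge set of any $\beta$-critical graph is an optimal solution of some instance.

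For example, let $\eta=\beta=2$. Both $K_4$ and two disjoint triangles are critical, with six edges. A triangle with a further triangle erected on each of its sides is also critical, with nine edges.

The *smallest* resilient graphs have been studied under the name of vertex-stable graphs (Dudek, Szymański, & Zwonek, 2008). For unit data and large $\beta$ they have $(2\eta-1)\beta$ edges (Żak, 2013). The *largest* critical graphs are known for $\eta=1$, where Erdős, Hajnal, & Moon (1964) proved that the complete graph is extremal.

For general $\eta$, put

$$\Lambda=\binom{\eta+\beta}{\eta}.$$

The set-pair inequality of Bollobás (1965) gives $\mu\le\eta\beta\Lambda/2$. The standard critical hypergraphs with many vertices (Gyárfás, Lehel, & Tuza, 1982; Tuza, 1985) give $\mu=\Omega(\eta\Lambda)$. We derive both estimates in Section 2. They differ by a factor of order $\beta$.

The reason for the gap is that the classical results count cliques or vertices. For fixed $\eta$, a minimal family of $q$-cliques that needs $\beta$ vertices to be met can have order $\beta^{\eta+1}$ members, but it spans only $O(\beta^\eta)$ vertices (Tuza, 1985). Many cliques need not use many edges: $K_{\eta+\beta}$ attains the Bollobás bound with only $O(\beta^2)$ edges.

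### 1.3. Our contribution and the structure of the paper

We close this gap, up to subpolynomial factors, in two regimes. The first result improves the upper estimate.

**Theorem 1.** *For all positive integers $\eta$ and $\beta$,*
$$\frac{\eta}{8}\,\Lambda\ \le\ \mu(\eta,\beta)\ \le\ \min\Big\{\frac{\eta\beta}{2},\ 10(\eta+\beta)\ln(\eta+\beta)\Big\}\,\Lambda .$$

Hence the classical lower estimate is correct up to a logarithmic factor when $\beta=O(\eta)$. When $\eta$ is fixed, it is the upper estimate that is nearly correct, even for designs that only approximately reach the target.

**Theorem 2.** *For each $\eta\ge1$ there is a constant $C$ such that the following holds for all sufficiently large $\beta$, with $\lambda=\exp\big(C(\ln\beta)^{2/3}\big)$. There is a graph $G$ with unit data and $\tau(G)=\beta$ in which every subgraph $G'$ with $\tau(G')\ge\beta-\beta/\lambda$ has at least $\beta^{\eta+1}/\lambda$ edges. Consequently, for fixed $\eta$,*
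$$\mu(\eta,\beta)=\beta^{\eta+1-o(1)}.$$

Some limit on the shortfall is necessary. The vertices of a maximal family of disjoint $q$-cliques form a blocker, so for fixed $\eta$ a subgraph with $O(\beta)$ edges always retains resilience $\beta/q$.

The proof of Theorem 2 uses graphs whose edges split into many large induced matchings (Ruzsa & Szemerédi, 1978). For triangles, such graphs cannot be avoided.

**Theorem 3.** *Let $\eta=2$, let $\beta$ be sufficiently large, and let $c\ge\beta^{-1/10}$. If some $\beta$-critical graph has at least $c\beta^3$ edges, then some graph on $O(\beta/c^2)$ vertices has $\Omega(c^{9/2}\sqrt\beta)$ edge-disjoint induced matchings, each of size $\Omega(c^2\beta)$. The implied constants are absolute.*

The closest methods come from kernelization. Dell & van Melkebeek (2014) and Dell & Marx (2012) pack many instances into one graph or hypergraph, using Behrend-type constructions and selector gadgets, and we borrow both ideas. For clique packing, Dell and Marx pass from hypergraphs to graphs by attaching a new vertex to each hyperedge. This loses one in the exponent, just as the classical lower estimate does here. Induced matchings have also been linked to approximate sparsification for matchings (Goel, Kapralov, & Khanna, 2012) and vertex covers (Fomin et al., 2023). Theorem 3 is in that spirit.

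Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4, respectively. Section 5 lists the questions that remain.

## 2. Structural properties and general bounds

We describe optimal designs by pairs of sets in Section 2.1. The two sides of Theorem 1 are proved in Sections 2.2 and 2.3.

### 2.1. Set pairs of an optimal design

**Lemma 1.** *Let $\hat E$ be an inclusion-minimal feasible solution. There are heavy cliques $Q_1,\dots,Q_M$ of $(V,E\cup\hat E)$ and vertex sets $D_1,\dots,D_M$ such that:*

1. *$|Q_i|\le\eta+1$ and $|D_i|\le\beta-1$ for all $i$;*
2. *$Q_i\cap D_j=\emptyset$ if and only if $i=j$;*
3. *every set meeting all the $Q_i$ costs at least $\beta$;*
4. *every edge of $\hat E$ lies in some $Q_i$.*

**Proof.** An inclusion-minimal heavy clique has at most $\eta+1$ vertices, and the family of all such cliques satisfies (3). Let $Q_1,\dots,Q_M$ be a minimal subfamily satisfying (3). For each $i$, some set $D_i$ of cost below $\beta$ meets all $Q_j$ with $j\ne i$. It has at most $\beta-1$ vertices, and it misses $Q_i$ by (3). Finally, an edge of $\hat E$ lying in no $Q_i$ could be dropped without losing feasibility. □

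The theorem of Bollobás (1965) states that a system satisfying (2), with $|Q_i|\le a$ and $|D_i|\le b$, has at most $\binom{a+b}{a}$ pairs. Therefore

$$M\le\binom{\eta+\beta}{\eta+1}=\frac{\beta}{\eta+1}\Lambda,\qquad |\hat E|\le\binom{\eta+1}{2}M\le\frac{\eta\beta}{2}\Lambda. \tag{1}$$

### 2.2. An improved upper bound

We show that, for most of the cliques, the edges that they contribute can be covered by few vertices. The proof combines the biased form of the set-pair argument (Tuza, 1987) with a query procedure of the kind used by Blum & Impagliazzo (1987). It was prompted by the bound of Chiarelli, Hatami, & Saks (2020) on the number of relevant variables of a Boolean function.

**Proposition 1.** *With $\sigma=\eta+\beta$, we have $\mu(\eta,\beta)\le10\,\Lambda\,\sigma\ln\sigma$.*

**Proof.** Apply Lemma 1 to an optimal solution $\hat E$. Assign each edge of $\hat E$ to one clique $Q_i$ containing it, called its *owner*. Let $P_i$ be the set of edges owned by $Q_i$. Put $s=\lceil7(\sigma/\beta)\ln\sigma\rceil$, and call $i$ *wide* if $P_i$ has no vertex cover of size at most $s$.

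Let $R$ contain each vertex independently with probability $p=\eta/\sigma$. Let $\mathcal E_i$ be the event that $Q_i\subseteq R$ and $D_i\cap R=\emptyset$. These events are pairwise disjoint by Lemma 1(2). Since $\eta$ is a mode of the binomial distribution with parameters $\sigma$ and $p$, we have $\Lambda p^\eta(1-p)^\beta\ge1/(\sigma+1)$. Hence

$$\Pr(\mathcal E_i)\ge p^{\eta+1}(1-p)^{\beta}\ge\frac1{2\sigma^2\Lambda}. \tag{2}$$

We now inspect vertices one at a time to learn whether they belong to $R$. An index $j$ is *live* if the answers so far are consistent with $\mathcal E_j$. In each of $\eta+1$ rounds, choose the smallest live index $j$, if there is one, and inspect the uninspected vertices of $Q_j\cup D_j$ in a fixed order. There are at most $(\eta+1)\sigma\le\sigma^2$ inspections.

If $\mathcal E_i$ occurs, then all of $Q_i$ is inspected. Indeed, $i$ is always live, and the claim is clear if $i$ is ever chosen. Whenever some $j\ne i$ is chosen, a vertex of $Q_i\cap D_j$ lies in $R$. That vertex was uninspected because $j$ was live. So each such round inspects a new vertex of $Q_i$.

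For $1\le k<l\le\sigma^2$, let $\mathcal A_{kl}$ be the event that all of the following hold:

- the $k$th and $l$th inspected vertices exist and form an edge of $\hat E$;
- the owner of this edge has at least $s$ uninspected vertices just after the $l$th inspection;
- all these uninspected vertices belong to $R$.

The first two conditions are determined by the first $l$ answers. Given those answers, the uninspected vertices still belong to $R$ independently with probability $p$. Thus
$$\Pr(\mathcal A_{kl})\le p^s\le e^{-s\beta/\sigma}\le\sigma^{-7}.$$

Suppose that $\mathcal E_i$ occurs and $i$ is wide. Consider the first inspection after which both ends of some edge of $P_i$ have been inspected. Just before it, the uninspected vertices of $Q_i$ cover $P_i$, so there are at least $s+1$ of them. At least $s$ remain afterwards, and hence some $\mathcal A_{kl}$ occurs. By (2) and disjointness, the number of wide indices is at most
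$$2\sigma^2\Lambda\cdot\frac{\sigma^4}{2}\cdot\sigma^{-7}=\frac{\Lambda}{\sigma}.$$

A clique with a wide index owns at most $\sigma^2/2$ edges, and any other clique owns at most $s\eta$. Using (1) and $\sigma\ge2$,
$$|\hat E|\le\frac{\sigma\Lambda}{2}+s\eta M\le\Big(\frac\sigma2+7\sigma\ln\sigma+\beta\Big)\Lambda\le10\,\Lambda\,\sigma\ln\sigma.\qquad\square$$

### 2.3. A lower bound for all parameters

The next construction is the graph version of the classical hypergraph example; see Tuza (1985). Together with (1) and Proposition 1, it proves Theorem 1.

**Proposition 2.** *There is a $\beta$-critical graph with at least $\eta\Lambda/8$ edges.*

**Proof.** Put $\sigma=\eta+\beta$, $s=\lceil\sigma/(2\beta)\rceil$ and $a=\eta+1-s$. Then $1\le s\le\eta$ and $1\le a\le\eta$. Take a clique $X$ with $a+\beta-1$ vertices. For each $a$-subset $A\subseteq X$, add $s$ new vertices that complete $A$ to a $q$-clique.

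A new vertex lies in only one $q$-clique, so in a blocker it can be replaced by a vertex of its set $A$. Meeting every $a$-subset of $X$ takes $\beta$ vertices, and so $\tau\ge\beta$. If we delete an edge incident with a new vertex of $A$, then $X\setminus A$ becomes a blocker of size $\beta-1$. Every $\beta$-critical subgraph therefore contains all edges incident with new vertices. Each new vertex has degree $\eta$, so there are at least $\eta s f(s)/2$ such edges, where $f(j)=\binom{\sigma-j}{\beta-1}$.

We have $f(1)=\beta\Lambda/\sigma$. For $1\le j<s$, the inequality $\beta j\le\sigma$ gives
$$\frac{f(j+1)}{f(j)}=1-\frac{\beta-1}{\sigma-j}\ge1-\frac\beta\sigma.$$
Hence $f(s)\ge\big(1-(s-1)\beta/\sigma\big)f(1)\ge f(1)/2$, and $sf(s)\ge\Lambda/4$. □

## 3. Designs with almost $\beta^{\eta+1}$ edges

Throughout this section $\eta$ is fixed, the data are unit, and implied constants may depend on $\eta$.

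In Proposition 2, about $\beta^\eta$ outer vertices have $\eta$ indispensable edges each. We want almost $\beta$ such edges at a typical outer vertex. To achieve this, we offer the adversary many equally cheap attacks, called *scenarios*. Each scenario has its own large set of edges, and omitting any of them makes that attack cheaper. Sections 3.1 and 3.2 build the scenarios. Section 3.3 forces the adversary to use one, and Section 3.4 chooses the parameters.

### 3.1. Induced families of cliques

The following lemma adapts the sphere argument of Behrend (1946); compare Alon, Moitra, & Sudakov (2013).

**Lemma 2.** *Let $r,k,m$ be positive integers, let $n=2^{k^2}$, and suppose that $m\le n2^{-4kr^2}$. There are an $r$-partite graph with parts of size $n$, an integer $t$ with*
$$n^r2^{-4kr^2}\le tm\le n^r,$$
*and distinct $r$-cliques $K_{x,a}$, for $x\in[t]$ and $a\in[m]$, with the following property. For each $x$, the cliques $K_{x,1},\dots,K_{x,m}$ are disjoint and no edge joins two of them.*

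**Proof.** Put $L=2^k$, and let each part be a copy of $[L]^k$. The tuples $(u_1,\dots,u_r)$ with one vector from each part have at most $(kL^2)^{r^2}\le2^{3kr^2}$ different Gram matrices. So some set $T$ of at least $n^r2^{-3kr^2}$ tuples has a common Gram matrix $(g_{ij})$. For $i\ne j$, join $u$ in part $i$ to $v$ in part $j$ if $\langle u,v\rangle=g_{ij}$. Every tuple in $T$ is then a clique.

Call two tuples of $T$ equivalent if they have the form $(u_i)_i$ and $(u_i+z)_i$. If $z\ne0$, they are disjoint. Moreover, $\|u_i+z\|^2=\|u_i\|^2$ gives $\langle u_i,z\rangle=-\|z\|^2/2$, and hence
$$\langle u_i,u_j+z\rangle=g_{ij}-\|z\|^2/2\ne g_{ij}.$$
So no edge joins the two tuples.

A class is determined by the differences $u_i-u_1$. There are therefore at most $(2L)^{k(r-1)}=n^{r-1}2^{k(r-1)}$ classes. Split each class into groups of $m$ tuples, discarding fewer than $m$. In total we discard at most $n^r2^{-4kr^2+k(r-1)}\le|T|/2$ tuples. The groups have the required properties. □

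### 3.2. Scenarios

Let $k$ be large, and put
$$n=2^{k^2},\qquad k'=k-4\eta^2,\qquad m=2^{k'^2},\qquad \ell=m2^{-16k'}.$$
Then $m\le n2^{-4k\eta^2}$. We apply Lemma 2 twice.

- With parameters $(\eta,k,m)$, it gives an $\eta$-partite graph $\Gamma$ with cliques $K_{x,a}$, where $x\in[t]$ and $a\in[m]$.
- With parameters $(2,k',\ell)$, it gives a bipartite graph $H\subseteq[m]\times[m]$ with edge-disjoint induced matchings $Z_1,\dots,Z_s$ of size $\ell$.

The bounds in the lemma yield

$$\ell\ge2^{k^2-O(k)},\qquad ts\ell\ge2^{(\eta+1)k^2-O(k)},\qquad ts\le n^{\eta+2}. \tag{3}$$

We define a $q$-partite graph $B$ with parts $U_1,\dots,U_\eta,Y$. Take $\Gamma$ and a disjoint copy $\Gamma'$ with cliques $K'_{x,a}$, and let $U_i$ be the union of their $i$th parts. Put $Y=[t]\times[m]$. Join $(x,a)\in Y$ to every vertex of $K_{x,a}$, and to every vertex of $K'_{x,j}$ for each $j$ with $(j,a)\in H$.

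The set of *scenarios* is $\mathcal S=[t]\times[s]$. Given $\omega=(x,z)\in\mathcal S$, choose one $q$-clique for each $a\in[m]$:

$$\{(x,a)\}\cup K'_{x,j}\quad\text{if }(j,a)\in Z_z\text{ for some }j,\qquad\quad \{(x,a)\}\cup K_{x,a}\quad\text{otherwise}.$$

These $m$ cliques are disjoint. Denote their family by $\mathcal K_\omega$, and the set of their vertices outside $Y$ by $S_\omega$. Each of the $\ell$ cliques of the first kind has one edge between $U_1$ and $Y$. Let $F_\omega$ be the set of these edges.

**Lemma 3.** *The following hold for all $\omega\in\mathcal S$.*

1. *Every $q$-clique of $B[S_\omega\cup Y]$ has its $Y$-vertex in a member of $\mathcal K_\omega$.*
2. *The $Y$-end of an edge of $F_\omega$ lies in exactly one $q$-clique of $B[S_\omega\cup Y]$, namely the member of $\mathcal K_\omega$ containing that edge.*
3. *$F_\omega\cap F_{\omega'}=\emptyset$ whenever $\omega'\ne\omega$.*

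**Proof.** Let $\omega=(x,z)$. By Lemma 2, the only $\eta$-cliques in $S_\omega$ are the $m$ chosen ones. For the same reason, the only $\eta$-cliques in the neighborhood of $(x',a)\in Y$ are $K_{x',a}$ and the cliques $K'_{x',j}$ with $(j,a)\in H$. Cliques with different labels are distinct. So a $q$-clique of $B[S_\omega\cup Y]$ through $(x',a)$ has $x'=x$, which proves (1).

Suppose that $(j,a)\in Z_z$. Then $K_{x,a}$ is not chosen. If $K'_{x,j'}$ is chosen and $(j',a)\in H$, then $j'=j$ because $Z_z$ is induced. This proves (2).

An edge of $F_\omega$ determines $(x,a)$. It then determines $j$, because the cliques $K'_{x,1},\dots,K'_{x,m}$ are disjoint. Finally, $(j,a)$ determines $z$. This proves (3). □

Forcing the adversary to select one scenario of $B$ would add too much to the blocker size. We therefore pass to a power of $B$, where a scenario can be selected one coordinate at a time.

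Let $B^*$ have parts $U_1^k,\dots,U_\eta^k,Y^k$. Two tuples from different parts are adjacent if they are adjacent in $B$ in every coordinate. The $q$-cliques of $B^*$ correspond bijectively to the $k$-tuples of $q$-cliques of $B$. Call the $N=\eta(2n)^k$ vertices outside $Y^k$ *ports*.

For $\boldsymbol\omega=(\omega_1,\dots,\omega_k)\in\mathcal S^k$, define the following.

- $\mathcal K_{\boldsymbol\omega}$ is the family of $m^k$ disjoint $q$-cliques corresponding to $\mathcal K_{\omega_1}\times\dots\times\mathcal K_{\omega_k}$.
- $S_{\boldsymbol\omega}$ is the set of their $\eta m^k$ ports. Equivalently, it consists of the ports $u$ with $u_h\in S_{\omega_h}$ for all $h$.
- $F_{\boldsymbol\omega}$ is the set of $\ell^k$ edges between $U_1^k$ and $Y^k$ whose $h$th coordinate lies in $F_{\omega_h}$ for all $h$. These edges lie in distinct members of $\mathcal K_{\boldsymbol\omega}$.

Applying Lemma 3 in each coordinate shows that its three statements also hold for $B^*$, with $Y^k$ and $\mathcal S^k$ in place of $Y$ and $\mathcal S$.

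### 3.3. Forcing the choice of a scenario

For each $h\in[k]$ and $\omega\in\mathcal S$, add to $B^*$ a set $X_{h,\omega}$ of $N$ new *selector* vertices. Declare each vertex of $X_{h,\omega}$ to be *in conflict* with

- every vertex of $X_{h,\omega'}$ with $\omega'\ne\omega$, and
- every port $u$ with $u_h\notin S_\omega$.

Join each conflicting pair by an edge, and complete this edge to a $q$-clique with $\eta-1$ new *guard* vertices used for that pair only. Call the resulting graph $G_0$, and put
$$\beta_0=k(|\mathcal S|-1)N+(N-\eta m^k)+m^k .$$

**Proposition 3.** *We have $\tau(G_0)=\beta_0$. Moreover, $\tau(G_0-A)\le\beta_0-|A|$ for every $\boldsymbol\omega\in\mathcal S^k$ and every $A\subseteq F_{\boldsymbol\omega}$.*

**Proof.** Let $D$ be a minimum blocker of $G_0$. A guard lies in only one $q$-clique, so it can be replaced by a vertex of its conflicting pair. We may thus assume that $D$ contains no guards and meets every conflicting pair. For each $h$, all but at most one of the sets $X_{h,\omega}$ are then contained in $D$.

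If all these sets are contained in $D$ for some $h$, then $|D|\ge k(|\mathcal S|-1)N+N\ge\beta_0$. Otherwise, each $h$ has a unique $\omega_h$ with $X_{h,\omega_h}\not\subseteq D$. In this case $D$ contains the $k(|\mathcal S|-1)N$ vertices of the other selector sets. It also contains the $N-\eta m^k$ ports outside $S_{\boldsymbol\omega}$, since each of them conflicts with a surviving selector. Finally, it meets each of the $m^k$ disjoint members of $\mathcal K_{\boldsymbol\omega}$. Again $|D|\ge\beta_0$.

Conversely, given $\boldsymbol\omega$ and $A\subseteq F_{\boldsymbol\omega}$, let $D$ consist of

- all sets $X_{h,\omega}$ with $\omega\ne\omega_h$,
- all ports outside $S_{\boldsymbol\omega}$, and
- the $Y^k$-vertex of each member of $\mathcal K_{\boldsymbol\omega}$ that contains no edge of $A$.

Then $|D|=\beta_0-|A|$, and $D$ meets every conflicting pair. Every $q$-clique through a guard or a selector contains a conflicting pair. So a $q$-clique of $G_0$ that avoids $D$ lies in $B^*[S_{\boldsymbol\omega}\cup Y^k]$.

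By Lemma 3(1), the $Y^k$-vertex of this clique belongs to a member $K$ of $\mathcal K_{\boldsymbol\omega}$. Since that vertex is not in $D$, the member $K$ contains an edge of $A$. By Lemma 3(2), our clique is $K$, which is not a clique of $G_0-A$. Hence $D$ is a blocker of $G_0-A$. Taking $A=\emptyset$ also gives $\tau(G_0)\le\beta_0$. □

### 3.4. Proof of Theorem 2

We have $\beta_0\le k|\mathcal S|N$. By (3), there is a constant $c=c(\eta)$ such that, for all large $k$,

$$\beta_0\le2^{k^3+ck^2},\qquad \ell^k\ge2^{k^3-ck^2},\qquad |\mathcal S|^k\ell^k\ge2^{(\eta+1)k^3-ck^2}. \tag{4}$$

Given a large $\beta$, choose the largest $k$ with $2^{k^3+ck^2}\le\beta$. Then $\log_2\beta=k^3+O(k^2)$. For a sufficiently large constant $C$, (4) gives
$$\ell^k/2\ge\beta/\lambda,\qquad |\mathcal S|^k\ell^k/2\ge\beta^{\eta+1}/\lambda .$$
Let $G$ be the disjoint union of $G_0$ and $\beta-\beta_0$ copies of $K_q$, so that $\tau(G)=\beta$.

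Suppose that $G'\subseteq G$ satisfies $\tau(G')\ge\beta-\beta/\lambda$. By Proposition 3, it omits at most $\beta/\lambda\le\ell^k/2$ edges from each set $F_{\boldsymbol\omega}$. These $|\mathcal S|^k$ sets are disjoint and have $\ell^k$ edges each. Hence $G'$ has at least $\beta^{\eta+1}/\lambda$ edges.

Applying this to a $\beta$-critical subgraph of $G$ gives $\mu(\eta,\beta)\ge\beta^{\eta+1}/\lambda$. The bound $\mu(\eta,\beta)=O(\beta^{\eta+1})$ follows from (1). □

## 4. Induced matchings are necessary

Here we prove Theorem 3. We first show that in a large critical graph, minimum transversals use many vertices that seldom appear in other transversals. We then turn these vertices into induced matchings.

### 4.1. Rarely blocked vertices

Apply Lemma 1 to the edge set of the given critical graph. The cliques $Q_i$ are triangles. By (1), $M\le\beta^3/3$ for large $\beta$, so $c\le1$. By a *transversal* we mean a set meeting all the $Q_i$.

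Adding one vertex of $Q_i$ to $D_i$ gives a transversal $T_i$, which has exactly $\beta$ vertices by Lemma 1(3). Let $T=T_i$ for a uniformly random index $i$, and put $\pi(v)=\Pr(v\in T)$. Then $\sum_v\pi(v)=\beta$, and the values of $\pi$ on each $Q_i$ sum to at least one. Set
$$\theta=(c\beta)^{-1/2},\qquad \delta=c^2/12672,\qquad Z=\{v:\pi(v)\ge\theta\}.$$
Since $c\ge\beta^{-1/10}$ and $\beta$ is large, we have $\theta\le\delta$.

**Lemma 4.** *$\mathbb E|T\setminus Z|\ge8\delta\beta$.*

**Proof.** As $|Z|\le\beta/\theta$, at most $c\beta^3/2$ edges lie inside $Z$. So at least $c\beta^3/6$ indices $i$ satisfy $Q_i\not\subseteq Z$.

Put $\gamma=c\beta/132$, so that $2\le\gamma\le\beta$. Form a random set $R$ by independent choices, taking each vertex of $Z$ with probability $1/\beta$ and each other vertex with probability $1/\gamma$. If $Q_i\not\subseteq Z$ and $|D_i\setminus Z|\le\gamma$, then
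$$\Pr(Q_i\subseteq R,\ D_i\cap R=\emptyset)\ge\frac1{\gamma\beta^2}\Big(1-\frac1\beta\Big)^{\beta-1}\Big(1-\frac1\gamma\Big)^{\gamma}\ge\frac1{11\gamma\beta^2}.$$
These events are disjoint, so there are at most $11\gamma\beta^2=c\beta^3/12$ such indices. Hence at least $c\beta^3/12$ indices satisfy $|T_i\setminus Z|>\gamma$. Since $M\le\beta^3$, we obtain $\mathbb E|T\setminus Z|\ge c\gamma/12=8\delta\beta$. □

### 4.2. Proof of Theorem 3

Let $X=\{v:\pi(v)\ge\delta\}$ and $X^+=\{v:\pi(v)>1-2\delta\}$. Then $X^+\subseteq X\subseteq Z$, and
$$|X|\le\beta/\delta,\qquad |X^+|\le2\beta,\qquad \mathbb E|X^+\setminus T|\le4\delta\beta.$$
Define a graph $J$ on $X$ by joining $u$ and $v$ if $\{u,v,y\}$ is one of the triangles $Q_i$ for some $y\notin Z$. A transversal avoiding $u$ and $v$ must contain $y$. So each edge of $J$ is disjoint from $T$ with probability less than $\theta$.

For each $i$, fix a maximal matching $L_i$ of $J-T_i$. We claim that
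$$(T_i\cap Z)\cup X^+\cup V(L_i)$$
is a transversal. Indeed, a triangle $Q_j$ missed by $(T_i\cap Z)\cup X^+$ contains a vertex $y\in T_i\setminus Z$, and $\pi(y)<\delta$. Its other two vertices have $\pi\le1-2\delta$. Since the three values sum to at least one, both of these vertices lie in $X$. They form an edge of $J-T_i$, which meets $V(L_i)$. This proves the claim.

Every transversal has at least $\beta=|T_i|$ vertices, and therefore
$$2|L_i|\ge|T_i\setminus Z|-|X^+\setminus T_i|.$$
By Lemma 4, the average of $|L_i|$ is at least $2\delta\beta$.

Sample $t=\lceil1/(2\theta)\rceil$ indices independently and uniformly. From the matching of each sample, keep only the edges that meet the transversals of all the other samples. Each edge is kept with probability at least $1-(t-1)\theta\ge1/2$. Thus some outcome keeps at least $t\delta\beta$ edges in total.

A matching in $J$ has at most $\beta/(2\delta)$ edges. So at least $t\delta^2=\Omega(c^{9/2}\sqrt\beta)$ of the kept matchings have at least $\delta\beta/2$ edges each. The vertices of a kept matching avoid its own transversal, while every edge kept from another sample meets that transversal. Hence the kept matchings are edge-disjoint and induced in their union. This union has at most $\beta/\delta$ vertices. □

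## 5. Conclusion

For integer weights and blocking costs, the largest optimal CBRND solution has $(\eta+\beta)^{1+o(1)}\binom{\eta+\beta}{\eta}$ edges in two regimes: when $\eta$ is fixed and when $\beta=O(\eta)$. For fixed $\eta\ge2$, the available edges or their prices can force a design far larger than the complete graph $K_{\eta+\beta}$, which offers the same protection. This does not happen for $\eta=1$.

Three questions are left open. First, when both $\eta$ and $\beta/\eta$ tend to infinity, the bounds of Theorem 1 can still differ by a factor of order $(\beta/\eta)\ln\beta$.

Second, we do not know whether the $o(1)$ in Theorem 2 can be removed for $\eta\ge2$. By Theorem 3, critical graphs with $\Omega(\beta^3)$ edges for $\eta=2$ would give $n$-vertex graphs with $\Omega(\sqrt n)$ edge-disjoint induced matchings of linear size. For comparison, the construction of Fischer et al. (2002) has $n^{\Omega(1/\log\log n)}$ such matchings.

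Third, for unit data and fixed $\eta$, a fraction $1/(\eta+1)$ of the resilience can always be kept with $O(\beta)$ edges, while a fraction $1-\beta^{-o(1)}$ can require $\beta^{\eta+1-o(1)}$. It would be useful to know how many edges are needed for the constant fractions in between.
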